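\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\sstr}{sstr}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\newcommand{\inter}[1]{\mathord{\textstyle\bignplus_{#1}}}
\newcommand{\union}[1]{\mathord{\textstyle\biguplus_{#1}}}
\newcommand{\powset}{\mathcal{P}}
\newcommand{\sym}{\mathbin{\triangle}}

\title{Almost Shattering Extremal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system $S\subseteq\{0,1\}^n$ shatters at least $|S|$ sets, and it is shattering extremal (SE) when equality holds. We study the stability of this inequality and of Sauer's lemma. For all large $n$ we construct a system that shatters exactly $|S|+1$ sets and differs from every SE system in $2^{n-O(\sqrt n)}$ vertices. An excess of $2^{o(\sqrt n)}$ shattered sets always allows a repair that changes $o(2^n)$ vertices, whereas an excess of $O(2^n/\log n)$ need not. For every fixed $d\ge2$, a system of VC-dimension $d$ can attain Sauer's bound asymptotically and share only a vanishing fraction of its vertices with each maximum system of that dimension. Sauer's lemma is nevertheless stable for every fixed $d\ge1$, with polynomial bounds, if the vertices may be moved in a small fraction of their coordinates.
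\end{abstract}

\tableofcontents

\section{Introduction}
Two inequalities underlie the combinatorics of shattering. Sauer's lemma \cite{Sauer,Shelah,VC} bounds the size of a system in terms of its VC-dimension. The Sandwich theorem \cite{Pajor,BR,BCDK} places the size between the number of strongly shattered sets and the number of shattered sets. Their cases of equality are the \emph{maximum} systems and the \emph{shattering extremal} (SE) systems. The latter are also called lopsided \cite{Law} or ample.

Moran's thesis \cite{Moran} shows how much structure follows from equality. A system is SE exactly when the quantifiers in the definition of shattering can be exchanged, exactly when the Boolean operators commute on it, and exactly when the down-shifts commute on it. The thesis also introduces a local version of the property, called $k$-SE. These characterizations suggest a stability question, which is not posed there: \emph{must a system that almost satisfies them be close to a system that satisfies them exactly?} There is no short list of extremal examples to compare with. Already the maximum systems of a fixed dimension $d\ge1$ number $n^{(1+o(1))\binom nd}$ \cite{BMW}.

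The closest earlier results concern \emph{supersets}. Welzl and Woeginger \cite{WW} (see \cite{FW}) found systems of VC-dimension $2$ that lie in no maximum system of that dimension, and showed that there are none of VC-dimension $1$. Rubinstein, Rubinstein and Bartlett \cite{RRB} studied embeddings into maximum systems in terms of the deficiency in Sauer's lemma. Obstructions to embeddings into SE systems appear in \cite{CKP}, and Chase et al.\ \cite{CCHMY} proved that such an embedding may have to raise the VC-dimension exponentially. These results do not answer the stability question, since deleting a few vertices may remove the obstruction. To our knowledge the question has not been answered before.

\subsection{Our results}
Call $|\str(S)|-|S|$ the \emph{deficiency} of a system $S\subseteq\{0,1\}^n$, and call $|\str(S)|-|\sstr(S)|$ its \emph{gap}.

Our first result shows that the smallest possible failure of equality can be extremely expensive to repair. For every $n\ge7$ there is a system of deficiency one that differs from every SE system in at least $2^{n-2\sqrt n-3}/n^2$ vertices (Theorem~\ref{thm:one}). In the other direction, a system of deficiency $\delta$ can be made SE by changing at most a fraction $2\lceil\log_2(\delta+1)\rceil/\sqrt n$ of the cube (Theorem~\ref{thm:repair}).

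There is no dimension-free stability theorem in terms of the relative gap. For all large $n$ we construct a system of gap $O(2^n/\log n)$ that differs from every SE system on a constant fraction of the cube (Theorem~\ref{thm:shift}). Any two orders of down-shifting give almost the same result on this system, and it is $k$-SE for some $k$ of order $\log n$.

We then turn to Sauer's lemma, with the VC-dimension $d$ fixed and $n$ large.
\begin{itemize}
\item For $d\ge2$, a system can have $1-o(1)$ times the extremal size and share only an $o(1)$ fraction of its vertices with each SE system of size less than $n^{d+1/2}$ (Theorem~\ref{thm:disjoint}).
\item For $d\ge2$, a system can fall short of the extremal size by one vertex while every maximum system of dimension $d$ omits a constant fraction of it (Theorem~\ref{thm:minusone}).
\item For $d\ge1$, every system of almost extremal size can be injected into a maximum system so that most vertices change in only a small fraction of their coordinates. The parameters are polynomially related (Theorem~\ref{thm:move}).
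\end{itemize}
So for $d\ge1$, Sauer's lemma is stable under adding and deleting vertices exactly when $d=1$, and it is stable under moving vertices for every $d$. For the Sandwich theorem a range of deficiencies remains undecided; see Section~\ref{sec:questions}.

\section{Systems and their deficiencies}
\subsection{Basic definitions}
A \emph{system} is a set $S\subseteq\{0,1\}^X$ with $X$ finite, and its elements are \emph{vertices}. We write $n=|X|$ and identify a vertex with the set of coordinates where it equals $1$. The complement of $S$ is $\neg S$.

The system $S$ \emph{shatters} $Y\subseteq X$ if its projection $S|_Y$ is all of $\{0,1\}^Y$. It \emph{strongly shatters} $Y$ if it contains a cube whose free coordinates are $Y$. These sets form the families $\str(S)$ and $\sstr(S)$, and $\vc(S)$ is the largest size of a shattered set. A bound $\vc(S)\le k$ with $k<0$ means that $S$ is empty.

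A \emph{restriction} of $S$ is obtained by fixing the values of some coordinates. The \emph{Boolean operators} produce systems on $X-Y$. A vertex belongs to $\union Y S$ if some extension of it to $X$ is in $S$, and to $\inter Y S$ if every extension is in $S$. The \emph{down-shift} on a coordinate $x$ replaces each $v\in S$ by $v-\{x\}$, unless that vertex is already present. A \emph{full shift} applies the down-shift on each coordinate once, in some order.

\begin{definition}[Deficiencies and distance]
Let
\[
\df^+(S)=|\str(S)|-|S|,\qquad \df^-(S)=|S|-|\sstr(S)|,
\]
and let $\gap(S)=\df^+(S)+\df^-(S)$. The system $S$ is SE if $\gap(S)=0$. It is $k$-SE if its restrictions to all cubes of dimension at most $k$ are SE. Finally,
\[
\dist(S)=\min\{|S\sym L| : L\subseteq\{0,1\}^X\text{ is SE}\}.
\]
\end{definition}

\subsection{Known facts}
The following facts are collected, with proofs and history, in \cite{Moran}. See also \cite{Law,Pajor,BR,BCDK}.
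\begin{enumerate}[label=(F\arabic*)]
\item (Sandwich theorem) Both deficiencies are non-negative. If one of them is zero, then $S$ is SE.
\item $Y\in\str(S)$ if and only if $X-Y\notin\sstr(\neg S)$. Hence $\df^{\pm}(\neg S)=\df^{\mp}(S)$.
\item Complementing, restricting and applying Boolean operators preserve SE. In particular, projections preserve SE. Down-closed systems are SE.
\item For a full shift $Q$, the system $Q(S)$ is down-closed, has size $|S|$, and satisfies $\sstr(S)\subseteq Q(S)\subseteq\str(S)$. All full shifts of $S$ coincide if and only if $S$ is SE.
\end{enumerate}
It follows from the definitions that flipping coordinates and taking Cartesian products also preserve SE.

Let $\Phi_d(n)=\sum_{i=0}^d\binom ni$. If $\vc(S)\le d$, put $\sd_d(S)=\Phi_d(n)-|S|$. This number is non-negative by Sauer's lemma, and we call $S$ \emph{$d$-maximum} if it is zero. For $d\ge n$ this means the whole cube. Maximum systems are SE by (F1).

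For a coordinate $x$ we have $|S|=|\union xS|+|\inter xS|$ and $\vc(\inter xS)\le d-1$. Therefore
\begin{equation}\label{eq:sd}
\sd_d(S)=\sd_d(\union xS)+\sd_{d-1}(\inter xS).
\end{equation}
So projections do not increase $\sd_d$, and $\inter x$ takes $d$-maximum systems to $(d-1)$-maximum systems.

\subsection{Comparing and stacking}
\begin{lemma}\label{lem:compare}
If $L$ is SE and $S$ is any system on the same coordinates, then
\[
|\str(L)-\str(S)|\le|L-S|.
\]
\end{lemma}
\begin{proof}
The family $\str(L)$ has $|L|$ members. By (F1), at least $|L\cap S|$ of them are shattered by $L\cap S$, and hence by $S$.
\end{proof}

\begin{definition}[Stack]
Let $B$ and $J$ be disjoint. Suppose that systems $F(Y)\subseteq\{0,1\}^B$ are given for all $Y\subseteq J$, and that $F(Y')\subseteq F(Y)$ whenever $Y\subseteq Y'$. The \textbf{stack} of $F$ is the system $\{(u,Y):u\in F(Y)\}$ on $B\cup J$.
\end{definition}

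The next lemma is an iterated form of a lemma on sorted systems in \cite{Moran}.

\begin{lemma}\label{lem:stack}
Let $S$ be the stack of $F$. Then $\df^\pm(S)=\sum_Y\df^\pm(F(Y))$. If $\vc(F(Y))\le d-|Y|$ for all $Y$, then $\vc(S)\le d$ and $\sd_d(S)=\sum_Y\sd_{d-|Y|}(F(Y))$.
\end{lemma}
\begin{proof}
Let $T\subseteq B$ and $Y\subseteq J$. Every vertex of $S$ that equals $1$ on $Y$ has its $B$-part in $F(Y)$. Also $S\supseteq F(Y)\times\powset(Y)$. Hence $S$ shatters $T\cup Y$ exactly when $F(Y)$ shatters $T$, and the same holds for strong shattering. Now sum over $Y$, using $\Phi_d(|B|+|J|)=\sum_Y\Phi_{d-|Y|}(|B|)$ for the last assertion.
\end{proof}

\subsection{A system with ten vertices}
We use a system of the kind found in \cite{WW}; see also \cite{RRB}. On the coordinates $1,2,3,4$, write $124$ for $\{1,2,4\}$ and so on, and let
\[
G=\{\emptyset,\,1,\,2,\,3,\,12,\,13,\,23,\,124,\,134,\,234\}.
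\]
For $d\ge2$ let $G_d=G\times\{0,1\}^{d-2}$. Let $v[t]$ be the vertex obtained from $v$ by repeating each coordinate $t$ times, and let $G_d[t]=\{v[t]:v\in G_d\}$.

\begin{lemma}\label{lem:G}
We have $\vc(G_d[t])=d$. If a projection of an SE system $L$ contains $G_d[t]$, then $L$ shatters at least $t^{d+1}$ sets of size $d+1$ among the coordinates of this projection.
\end{lemma}
\begin{proof}
The six vertices of $\neg G$ span exactly four edges:
\[
\{123,1234\},\qquad\{4,14\},\qquad\{4,24\},\qquad\{4,34\}.
\]
There is one edge in each direction, and the edges cover $\neg G$. So $G$ misses exactly one pattern on each triple, and every proper superset of $G$ shatters a triple. Moreover $|\str(G)|=11>|G|$, so $G$ is not SE. Hence $\vc(G)=2$, and every SE superset of $G$ shatters a triple.

It follows that $\vc(G_d[t])=\vc(G_d)=d$. Applying $\inter W$, where $W$ consists of the last $d-2$ coordinates, we see that every SE superset of $G_d$ shatters a set of size $d+1$.

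There are $t^{d+2}$ ways to choose one copy of each coordinate. By (F3), each choice contains a $(d+1)$-set shattered by $L$. Each such set belongs to $t$ choices.
\end{proof}

\section{Systems of deficiency one}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:one}
Let $b\ge2$ and $n\ge b+4$. There is a system $S\subseteq\{0,1\}^n$ with
\[
|\str(S)|=|S|+1,\qquad\gap(S)=b,\qquad\dist(S)\ge\frac{2^{\,n-b-n/b-2}}{n^2}.
\]
For $n\ge7$, the choice $b=\lceil\sqrt n\rceil$ gives $\dist(S)\ge2^{n-2\sqrt n-3}/n^2$.
\end{theorem}

We first show that an SE system close to a Hamming ball must contain the center of the ball. We then use many balls to force every value of a small system that is not SE.

\subsection{The center of a ball}
\begin{lemma}\label{lem:center}
Let $0\le r<N$ and let $B_r=\{z\in\{0,1\}^N:|z|\le r\}$. If $A\subseteq\{0,1\}^N$ is SE and does not contain the zero vertex, then
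\[
|A\sym B_r|\ge\frac1N\binom Nr.
\]
\end{lemma}
\begin{proof}
Let $A'$ be obtained from $\neg A$ by flipping all coordinates, and put $\rho=N-r-1$. Then $A'$ is SE, it contains the all-ones vertex, and $|A'\sym B_\rho|=|A\sym B_r|$. Let $D=B_\rho-A'$.

For a coordinate $i$, let $A_i=\{z\in A'\cap B_\rho:z_i=0\}$. This system has at least $\Phi_\rho(N-1)-|D|$ vertices. It can shatter only sets of size at most $\rho$ that avoid $i$. By (F1), it shatters all but at most $|D|$ of these sets.

Call a set $Y$ of size $\rho+1$ \emph{good} if $A_i$ shatters $Y-\{i\}$ for every $i\in Y$. At most $N|D|$ sets of this size are not good. The system $A'$ shatters every good $Y$: a pattern with a zero at $i$ is supplied by $A_i$, and the remaining pattern is supplied by the all-ones vertex. Since $B_\rho$ shatters no set of size $\rho+1$, Lemma~\ref{lem:compare} gives
\[
|A'-B_\rho|\ge\binom N{\rho+1}-N|D|=\binom Nr-N|D|.
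\]
Hence $N|A'\sym B_\rho|\ge|A'-B_\rho|+N|D|\ge\binom Nr$.
\end{proof}

\subsection{The construction}
Put
\[
N=n-b-2,\qquad k=\lceil N/b\rceil,\qquad N'=N-k,\qquad r=\lfloor N'/2\rfloor.
\]
Note that $N'\ge1$. The coordinates consist of $u_1,\dots,u_b$, indexed cyclically, a set $Z$ of size $N$, and two coordinates $s_1,s_2$. Partition $Z$ into sets $Z_1,\dots,Z_b$ of size at most $k$.

For $Y\subseteq Z$ with $|Y|\le r$, let
\[
F(Y)=\{u\in\{0,1\}^b:\ u_i=1\text{ and }u_{i+1}=0\text{ for some }i\text{ with }Y\cap Z_i=\emptyset\}.
\]
For $|Y|>r$ let $F(Y)=\emptyset$. Let $S_0$ be the stack of $F$. For $a\in\{0,1\}$ let
\[
P_a=\{(a,\dots,a)\}\times\{Y\subseteq Z:|Y|\le r\}.
\]
Both $P_0$ and $P_1$ are SE, and both lie in $\neg S_0$. We define $S$ through its complement:
\begin{equation}\label{eq:S}
\neg S=(\neg S_0\times\{00\})\ \cup\ (P_0\times\{10\})\ \cup\ (P_1\times\{01\}),
\end{equation}
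where the last factor gives the values of $s_1s_2$.

\begin{lemma}\label{lem:def}
$\df^+(S)=1$ and $\gap(S)=b$.
\end{lemma}
\begin{proof}
Let $0<|Y|\le r$. Then $\neg F(Y)$ is defined by the inequalities $u_i\le u_{i+1}$ for a proper subset of the indices $i$. These inequalities form disjoint paths in the cycle. So $\neg F(Y)$ is a product of systems of non-decreasing strings, each of which is $1$-maximum. Therefore $F(Y)$ is SE. For $|Y|>r$ it is empty, and hence SE as well.

The system $F(\emptyset)$ consists of the $2^b-2$ non-constant strings. It shatters exactly the proper subsets of its coordinates. It strongly shatters exactly those that omit at least two coordinates. So $\df^+(F(\emptyset))=1$ and $\df^-(F(\emptyset))=b-1$. By Lemma~\ref{lem:stack}, $S_0$ has the same deficiencies.

Finally, \eqref{eq:S} presents $\neg S$ as a stack over $\{s_1,s_2\}$ in which every layer other than $\neg S_0$ is SE. By Lemma~\ref{lem:stack} and (F2), $S$ and $S_0$ have the same deficiencies.
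\end{proof}

\begin{lemma}\label{lem:far}
$\dist(S)\ge\frac1N\binom{N'}r$.
\end{lemma}
\begin{proof}
Suppose that $L$ is SE and $|L\sym S|<\frac1N\binom{N'}r$. Let $L_0=\inter{\{s_1,s_2\}}L$, which is SE. By \eqref{eq:S} we have $\inter{\{s_1,s_2\}}S=S_0$, so $|L_0\sym S_0|\le|L\sym S|$.

Let $u$ be non-constant. Choose $i$ with $u_i=1$ and $u_{i+1}=0$, and choose $Z'\subseteq Z-Z_i$ of size $N'$. The restriction of $S_0$ to the cube $\{u\}\times\powset(Z')$ is the ball of radius $r$. Apply Lemma~\ref{lem:center} to the restriction of $L_0$ to this cube. It shows that $(u,\emptyset)\in L_0$.

Now take any $Z'\subseteq Z$ of size $N'$. The restriction of $\neg S$ to $\{0^b\}\times\powset(Z')\times\{10\}$ is again the ball of radius $r$. Applying Lemma~\ref{lem:center} to the restriction of $\neg L$, we get $(0^b,\emptyset,10)\notin L$. Hence $(0^b,\emptyset)\notin L_0$. The layer $01$ shows in the same way that $(1^b,\emptyset)\notin L_0$.

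Thus fixing the coordinates of $Z$ to zero restricts $L_0$ to $F(\emptyset)$. That system is not SE, which contradicts (F3).
\end{proof}

We have $\binom{N'}r\ge2^{N'}/(N'+1)$ and $N'\ge n-b-2-n/b$. So Lemmas~\ref{lem:def} and~\ref{lem:far} prove Theorem~\ref{thm:one}.

\section{Repairing a system with Boolean operators}
The distance in Theorem~\ref{thm:one} cannot be raised to a constant fraction of the cube, even if a much larger deficiency is allowed.

\begin{theorem}\label{thm:repair}
Let $n\ge1$, let $S\subseteq\{0,1\}^n$, and let $\delta=\min\{\df^+(S),\df^-(S)\}$. Then
\[
\dist(S)\le\frac{2\lceil\log_2(\delta+1)\rceil}{\sqrt n}\cdot2^n.
\]
\end{theorem}

\begin{lemma}\label{lem:halve}
Let $T$ be a system on $m\ge1$ coordinates. There are a coordinate $x$ and a system $T'\in\{\union xT,\inter xT\}$ such that
\[
\df^-(T')\le\tfrac12\df^-(T)\qquad\text{and}\qquad|T\sym(T'\times\{0,1\})|\le\df^-(T)+\frac{2^m}{2\sqrt m}.
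\]
\end{lemma}
\begin{proof}
Fix $x$. The members of $\sstr(T)$ that contain $x$ correspond to the members of $\sstr(\inter xT)$. The other members belong to $\sstr(\union xT)$. Hence
\[
\df^-(\union xT)+\df^-(\inter xT)\le\df^-(T),
\]
and one choice of $T'$ satisfies the first inequality.

For either choice, the symmetric difference has size $|T|-2|\inter xT|$. By (F1), $|\inter xT|$ is at least the number of members of $\sstr(T)$ that contain $x$. The average of this size over $x$ is therefore at most
\[
\df^-(T)+\frac1m\sum_{Y\in\sstr(T)}(m-2|Y|)\le\df^-(T)+\frac1{2m}\sum_Y\bigl|m-2|Y|\bigr|.
\]
The last sum runs over all sets of coordinates. It is at most $2^m\sqrt m$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
By (F2) and (F3) we may assume that $\delta=\df^-(S)$. Let $k=\lceil\log_2(\delta+1)\rceil$. We may also assume that $k<\sqrt n/2$, since otherwise the bound is trivial.

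Apply Lemma~\ref{lem:halve} $k$ times. After $j$ steps the system has $n-j$ coordinates and $\df^-\le\delta2^{-j}$. The last system is therefore SE. Regard each system as a subset of $\{0,1\}^n$ by taking its product with a cube. Every step then changes at most a fraction
\[
\delta2^{-n}+\frac1{2\sqrt{n-j}}\le2^{-n/2}+\frac1{\sqrt n}\le\frac2{\sqrt n}
\]
of the vertices.
\end{proof}

\section{Almost commutativity between shifting operators}
By (F4), any two full shifts of $S$ differ in at most $\gap(S)$ vertices. Here we show that they can almost coincide although $S$ is far from every system on which they do coincide.

\begin{theorem}\label{thm:shift}
There is $c>0$ such that for every sufficiently large $n$, some system $S\subseteq\{0,1\}^n$ has the following properties:
\begin{enumerate}
\item $\gap(S)\le2^n/(c\log n)$.
\item $S$ is $\lfloor c\log n\rfloor$-SE.
\item $\dist(S)\ge10^{-7}\cdot2^n$.
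\end{enumerate}
\end{theorem}

\subsection{The construction}\label{sec:R}
Let $t=2^j$ with $j\ge1$. Take a \emph{core} of $4t$ coordinates and, for each $v\in G$, a set of $3j$ \emph{private} coordinates. This makes $b=4t+30j$ coordinates. Let $C_v$ be the cube that equals $v[t]$ on the core, is free on the private coordinates of $v$, and is zero elsewhere. Put $R=\bigcup_{v\in G}C_v$. Then $|C_v|=t^3$ and $|R|=10t^3$.

Suppose that a set shattered by $R$ contains a private coordinate of $v$. Only vertices of $C_v$ equal $1$ there. So the set consists of private coordinates of $v$, and it is strongly shattered. Every other shattered set lies in the core and has size at most $2$. Hence
\begin{equation}\label{eq:R}
\gap(R)\le\Phi_2(4t)\le11t^2,\qquad|\str(R)|\le21t^3.
\end{equation}

We combine copies of $R$ as in the tribes function of Ben-Or and Linial \cite{BL}. Let $m=\lfloor2^b/(100t^3)\rfloor$ and $p=mt^32^{-b}$, so that $1/200\le p\le1/100$. Take $n=mb$ coordinates divided into $m$ blocks, and let
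\[
S=\{(x^1,\dots,x^m):x^i\in R\text{ for some }i\}.
\]
For a set $Y$ of coordinates, let $Y_i$ be its part in block $i$.

\begin{lemma}\label{lem:tribes}
If $Y\in\str(S)$, then $Y_i\in\str(R)$ for some $i$. Moreover, $\gap(S)\le2^n/t$ and $S$ is $(t-1)$-SE.
\end{lemma}
\begin{proof}
If $R$ shatters no $Y_i$, choose on each $Y_i$ a pattern that $R$ misses. Together these form a pattern that $S$ misses. On the other hand, if $R$ strongly shatters some $Y_i$, then $S$ strongly shatters $Y$. So $\gap(S)\le m\cdot11t^2\cdot2^{n-b}\le2^n/t$.

Distinct cubes $C_v$ are at Hamming distance at least $t$. The restriction of $R$ to a cube of dimension less than $t$ is thus a cube or is empty, and so it is SE. Since $\neg S$ is a product of copies of $\neg R$, the last assertion follows.
\end{proof}

\subsection{The distance from SE systems}
\begin{lemma}\label{lem:tribesfar}
$\dist(S)\ge10^{-7}\cdot2^n$.
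\end{lemma}
\begin{proof}
Suppose that $L$ is SE and $|L\sym S|\le\varepsilon2^n$, where $\varepsilon=10^{-7}$. For $u\in R$, let $L_{i,u}$ be the restriction of $L$ obtained by fixing block $i$ to $u$. Let $\varepsilon_{i,u}$ be the density of its complement. Since $L_{i,u}$ is SE, it strongly shatters all but a fraction $\varepsilon_{i,u}$ of the subsets of its coordinates.

For a uniformly random vertex $x$, let $\nu(x)$ be the number of blocks that lie in $R$. This is a binomial variable of mean $10p\le1/10$, so $\mathbb E\nu^2\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
2^{-b}\sum_i\sum_{u\in R}\varepsilon_{i,u}=\mathbb E\bigl[\nu(x)\,\mathbf 1_{x\in S-L}\bigr]\le\sqrt\varepsilon.
\end{equation}

Call a subset of a block \emph{special} if it belongs to $\str(R)$ or is a triple in the core. By \eqref{eq:R}, a block has at most $21t^3+\binom{4t}3\le32t^3$ special subsets. Let $Y'$ be a set of coordinates outside block $i$. Call the pair $(i,Y')$ \emph{good} if the following hold:
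\begin{enumerate}[label=(\roman*)]
\item The part of $Y'$ in each of the other blocks is not special.
\item For every $v\in G$ there is $u\in C_v$ with $Y'\in\sstr(L_{i,u})$.
\end{enumerate}
Choose $i$ and $Y'$ uniformly at random. Condition (i) fails with probability at most $32p\le0.32$. To test (ii), try one uniformly random $u$ in each $C_v$. By \eqref{eq:cs}, one of these ten attempts fails with probability at most $\sqrt\varepsilon/p<0.07$. So at least half of the pairs are good.

For a good pair, the SE system $\inter{Y'}L$ projects onto a superset of $G[t]$ in the core of block $i$. By Lemma~\ref{lem:G} it shatters at least $t^3$ triples $T$ in this core. For each of them, $L$ shatters $Y'\cup T$. By (i) and Lemma~\ref{lem:tribes}, $S$ does not shatter $Y'\cup T$. The sets obtained in this way are distinct, because $i$ is the only block in which $Y'\cup T$ is special. Lemma~\ref{lem:compare} now gives
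\[
|L-S|\ge\tfrac12\,m\,2^{n-b}\,t^3\ge2^n/400,
\]
a contradiction.
\end{proof}

For a general large $n$, take the largest $t=2^j$ for which $mb\le n$, and multiply $S$ by a cube. Then $\log n=O(t)$. The gap and the distance are both multiplied by the size of the cube, the latter because restrictions preserve SE. The system also remains $(t-1)$-SE. This completes the proof of Theorem~\ref{thm:shift}.

\section{Instability of Sauer's lemma}
Every system of VC-dimension $1$ lies in a $1$-maximum system \cite{WW,FW}. So for $d=1$, a system of almost extremal size becomes maximum after adding a few vertices. This section gives two ways in which this fails for every $d\ge2$. From now on, implied constants depend only on $d$.

\subsection{Systems that avoid all maximum systems}
\begin{theorem}\label{thm:disjoint}
For every $d\ge2$ there is $c>0$ such that for every sufficiently large $n$, some system $S\subseteq\{0,1\}^n$ has the following properties:
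\begin{enumerate}
\item $\vc(S)=d$ and $|S|\ge(1-n^{-c})\Phi_d(n)$.
\item Every SE system $L$ with $|L|<n^{d+1/2}$ satisfies $|L\cap S|\le n^{-c}|S|$.
\end{enumerate}
In particular, $\dist(S)\ge(1-n^{-c})|S|$.
\end{theorem}

Put $\gamma=1/(2d+2)$ and $t=\lceil n^{1-\gamma}\rceil$, so that $t^{d+1}\ge n^{d+1/2}$. Let $g=|G_d|$, and let $r=g^h$ be the largest power of $g$ not exceeding $n^{\gamma/(2d)}$.

By Baranyai's theorem \cite{Bar}, the $d$-subsets of $\{1,\dots,dr\}$ can be partitioned into $\binom{dr-1}{d-1}$ \emph{matchings}, each consisting of $r$ disjoint sets. Label the sets in each matching bijectively by the words of length $h$ over the alphabet $G_d$.

For every matching $\mu$ and every word $w$ of length less than $h$, take a block $X_{\mu,w}$ of $(d+2)t$ coordinates. The union $B$ of these blocks has size $O(r^dt)=O(n^{1-\gamma/2})$. If $E\in\mu$ has the label $v_1\dots v_h$, define $\varphi(E)\in\{0,1\}^B$ to be $v_i[t]$ on the block $X_{\mu,v_1\dots v_{i-1}}$ for $1\le i\le h$, and zero on all other blocks.

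From the remaining coordinates form $dr$ disjoint \emph{classes} of size $\ell=\lfloor(n-|B|)/(dr)\rfloor$. Let $S$ consist of all vertices $(\varphi(E),Y)$, where $E$ is a $d$-subset of $\{1,\dots,dr\}$ and $Y$ consists of one element from each class indexed by $E$. Then
\begin{equation}\label{eq:size}
|S|=\binom{dr}d\ell^d=\bigl(1-O(1/r)-O(n^{-\gamma/2})\bigr)\Phi_d(n).
\end{equation}

\begin{lemma}
$\vc(S)\le d$.
\end{lemma}
\begin{proof}
Consider two coordinates from distinct blocks $X_{\mu,w}$ and $X_{\mu',w'}$. If $\mu\ne\mu'$, or if neither word is a prefix of the other, then the coordinates are never both $1$. If $\mu=\mu'$ and $w$ is a prefix of $w'$, then all vertices that are non-zero on $X_{\mu,w'}$ agree on $X_{\mu,w}$. In no case is the pair shattered.

Now let $T\cup U$ be shattered, where $T\subseteq B$ and $U\cap B=\emptyset$. Then $T$ lies in one block $X_{\mu,w}$, so $|T|\le d$. This settles the case $U=\emptyset$.

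Suppose that $U\ne\emptyset$. The vertices that equal $1$ on $U$ come from sets $E$ with a common element, and only one such set belongs to $\mu$. These vertices show at most two patterns on $X_{\mu,w}$, so $|T|\le1$. Finally $|U|\le d$, and if $|U|=d$ then only one vertex equals $1$ on $U$, so that $T=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
The first property follows from the lemma, from \eqref{eq:size} and from Sauer's lemma.

Let $L$ be SE with $|L|<n^{d+1/2}$, and fix a matching $\mu$. Call a word $w$ \emph{occupied} if $L$ contains a vertex of $S$ that comes from a set $E\in\mu$ whose label begins with $w$. Suppose that all $g$ one-letter extensions of some word $w$ are occupied. Then the projection of $L$ to $X_{\mu,w}$ contains $G_d[t]$. Lemma~\ref{lem:G} gives $|L|=|\str(L)|\ge t^{d+1}$, which is impossible.

So at most $(g-1)^h$ labels are occupied in each matching. Each set $E$ accounts for the same number of vertices, and therefore $|L\cap S|\le(1-1/g)^h|S|$. Since $h=\Theta(\log n)$, the second property follows. For the last assertion, note that a system of size at least $n^{d+1/2}$ has more than $|S|$ vertices outside $S$.
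\end{proof}

\subsection{Splitting a coordinate}
The two lemmas below are used both in the next subsection and in Section~\ref{sec:move}.

\begin{lemma}\label{lem:flag}
Let $d\ge1$, let $M$ be $d$-maximum, and let $a\in M$. Then $M$ has a $(d-1)$-maximum subsystem that contains $a$.
\end{lemma}
\begin{proof}
We use induction on $d$. If $d=1$, or if there are no coordinates, take $\{a\}$. Otherwise, let $a'$ be another vertex of $M$ nearest to $a$. The cube spanned by $a$ and $a'$ meets $M$ in these two vertices only. This restriction is SE, so $a$ and $a'$ differ in a single coordinate $x$.

The system $H=\inter xM$ is $(d-1)$-maximum. By induction it has a $(d-2)$-maximum subsystem $H'$. By Lemma~\ref{lem:stack}, the system $(H\times\{a_x\})\cup(H'\times\{1-a_x\})$ is as required.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $d\ge1$ and $\vc(S)\le d$. Suppose that $\inter xS$ is $(d-1)$-maximum, and let $a\in\inter xS$ and $N\ge1$. There is a system $S'$, in which $x$ is replaced by a block of $N$ coordinates, such that:
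\begin{enumerate}[label=(\alph*)]
\item Projecting away all but any one coordinate of the block gives $S$. Every vertex of $S$, with its value at $x$ repeated across the block, belongs to $S'$.
\item At least $\binom Nd$ vertices of $S'$ equal $a$ outside the block.
\item $\vc(S')\le d$ and $\sd_d(S')=\sd_d(S)$.
\item If $y\ne x$ and $\inter yS$ is $(d-1)$-maximum, then so is $\inter yS'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:flag} there is a chain $\{a\}=H_0\subseteq\dots\subseteq H_{d-1}=\inter xS$ in which $H_j$ is $j$-maximum. Let $C_k$ consist of the strings $z\in\{0,1\}^N$ for which $0z_1\dots z_N$ changes value at most $k$ times. Then $|C_k|=\Phi_k(N)$, and $C_1$ contains both constant strings. Let $S'$ consist of the vertices of $S$ with the value at $x$ repeated, together with
\[
\bigcup_{k=1}^dH_{d-k}\times C_k.
\]
Properties (a) and (b) are immediate.

Let $Y\in\str(S')$ have $k$ coordinates in the block. If $k\le1$, then $|Y|\le d$ by (a). If $k\ge2$, consider the pattern $1010\dots$ on these $k$ coordinates. It occurs only if $k\le d$, and only together with a vertex of $H_{d-k}$. So $H_{d-k}$ shatters the rest of $Y$, and again $|Y|\le d$. Also
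\[
|S'|=|\union xS|+\sum_{k=1}^d\binom Nk\Phi_{d-k}(n-1)=\Phi_d(n-1+N)-\sd_d(\union xS).
\]
Together with \eqref{eq:sd}, this proves (c).

For (d), note that $\union yS$ is a projection of $\union yS'$. Hence
\[
\sd_d(\union yS')\ge\sd_d(\union yS)=\sd_d(S)=\sd_d(S'),
\]
and \eqref{eq:sd} gives $\sd_{d-1}(\inter yS')=0$.
\end{proof}

\subsection{One vertex below the bound}
\begin{theorem}\label{thm:minusone}
For every $d\ge2$ there is $c>0$ such that for every sufficiently large $n$, some system $S\subseteq\{0,1\}^n$ has the following properties:
\begin{enumerate}
\item $\vc(S)=d$ and $|S|=\Phi_d(n)-1$.
\item Every SE system $L$ with $\vc(L)\le d$ satisfies $|S-L|\ge cn^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The system $G$ is the union of the three systems
\[
A_1=\{\emptyset,1,3,12,124\},\quad A_2=\{\emptyset,1,2,23,234\},\quad A_3=\{\emptyset,2,3,13,134\}.
\]
In the same cube, put
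\[
D_1=D_2=\neg\{4,14,24,134,13\},\quad D_3=\neg\{4,14,24,234,23\},\quad E=\neg\{4\}.
\]
Each of the five-element systems listed here has an edge in all four directions, so it is $1$-maximum by (F1). By (F2), each $D_i$ is $2$-maximum. The system $E$ is $3$-maximum. By inspection,
\begin{equation}\label{eq:nest}
\{\emptyset\}\subseteq A_i\subseteq G\subseteq E\qquad\text{and}\qquad A_1\cup A_i\subseteq D_i\subseteq E.
\end{equation}

Write $G_d=G\times\powset(W)$ with $|W|=d-2$. For each $q=(v,w)\in G_d$, take a new coordinate $x_q$ and choose $i_q$ with $v\in A_{i_q}$. Let $P$ be the set of new coordinates. For $Y\subseteq W\cup P$, put $i(Y)=i_q$ if $Y\cap P=\{x_q\}$, and put $i(Y)=1$ if $|Y\cap P|\ne1$. Define
\[
F(Y)=\begin{cases}
\{0,1\}^4&|Y|\le d-4,\\
E&|Y|=d-3,\\
G&Y=W,\\
D_{i(Y)}&|Y|=d-2,\ Y\ne W,\\
A_{i(Y)}&|Y|=d-1,\\
\{\emptyset\}&|Y|=d,\\
\emptyset&|Y|>d.
\end{cases}
\]
If $|Y|=d-2$ and $Y\ne W$, then $Y$ meets $P$, so every $Y'\supseteq Y$ has $i(Y')\in\{1,i(Y)\}$. This and \eqref{eq:nest} show that $F$ is decreasing. Let $S_0$ be its stack.

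Every layer $F(Y)$ is $(d-|Y|)$-maximum, except for $F(W)=G$, which has $\sd_2(G)=1$. By Lemma~\ref{lem:stack}, $\vc(S_0)\le d$ and $\sd_d(S_0)=1$. The system $\inter{x_q}S_0$ is the stack of the layers with $x_q\in Y$, so it is $(d-1)$-maximum. It contains $q$ extended by zeros, because
\[
v\in A_{i_q}=F(W\cup\{x_q\})\subseteq F(w\cup\{x_q\}).
\]

Now split the coordinates $x_q$ one after another, taking $a$ to be $q$ extended by zeros. Parts (a) and (d) of Lemma~\ref{lem:split} keep its hypotheses valid for the later coordinates. Use blocks of size at least $N=\lfloor(n-d-2)/|G_d|\rfloor$, so as to reach $n$ coordinates in total. The resulting system $S$ has the first property. By parts (a) and (b), every $q\in G_d$ is the projection of at least $\binom Nd$ vertices of $S$.

If $L$ is SE and $\vc(L)\le d$, then by Lemma~\ref{lem:G} its projection omits some $q\in G_d$. Hence $|S-L|\ge\binom Nd$.
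\end{proof}

\section{Stability of Sauer's lemma under small moves}\label{sec:move}
We now allow a vertex to be replaced by a nearby vertex. In this sense all systems of almost extremal size, including those of the previous section, are close to maximum systems. Throughout this section, the \emph{distance} between two vertices is the fraction of coordinates on which they differ.

\begin{theorem}\label{thm:move}
For every $d\ge1$ there is $K$ with the following property. Let $0<\gamma<1/2$ and $n\ge\gamma^{-K}$. Let $S\subseteq\{0,1\}^n$ satisfy $\vc(S)\le d$ and $|S|\ge(1-\gamma^K)\Phi_d(n)$. Then there is a $d$-maximum system $L\subseteq\{0,1\}^n$ such that:
\begin{enumerate}
\item Every vertex of either system is within distance $\gamma$ of a vertex of the other.
\item Some injection $S\to L$ moves all but at most $\gamma|S|$ vertices by distance at most $\gamma$.
\end{enumerate}
\end{theorem}

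The projection of $S$ to a random sample of coordinates will be exactly maximum, and $L$ will be obtained from it by splitting. The step in which we group similar coordinates follows the method of the regularity lemmas for bounded VC-dimension \cite{LS}.

\subsection{Samples and cells}
\begin{lemma}\label{lem:sample}
Let $n$ be large in terms of $d$. Suppose that $\vc(S)\le d$ and $|S|\ge(1-\varepsilon)\Phi_d(n)$. If $Z$ is a uniformly random set of $m$ coordinates, then $S|_Z$ is $d$-maximum with probability at least $1-2\varepsilon\Phi_d(m)$.
\end{lemma}
\begin{proof}
Let $D$ be a full shift of $S$. By (F4), it is a down-closed family of $|S|$ sets, each of size at most $d$. It omits at most a fraction $\varepsilon\Phi_d(n)/\binom nd\le2\varepsilon$ of the $d$-sets. Since it is down-closed, it omits at most this fraction of the $j$-sets for every $j\le d$.

So with the stated probability, $D$ contains all subsets of $Z$ of size at most $d$. A down-shift does not increase the size of any projection \cite{Alon,Frankl}. In this event, therefore, $S|_Z$ has at least $\Phi_d(m)$ vertices.
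\end{proof}

Let $T$ be a system on $N$ coordinates, and let $I$ be a set of $k\ge1$ of them. For $\sigma\in\{0,1\}^I$, the \emph{cell} $T_\sigma$ consists of the vertices of $T$ that equal $\sigma$ on $I$. Let $q_\sigma(T)$ be the fraction of the $d$-sets of coordinates that are shattered by $T_\sigma$.

\begin{lemma}\label{lem:cells}
Suppose that $N\ge d\ge1$, $\vc(T)\le d$ and $|T|\ge(1-\varepsilon)\Phi_d(N)$. Then no $d$-set is shattered by two cells, and
\[
\sum_\sigma\left|\frac{|T_\sigma|}{\Phi_d(N)}-q_\sigma(T)\right|\le\varepsilon+O(k^d/N).
\]
\end{lemma}
\begin{proof}
If two cells shatter $Y$, then $Y$ avoids $I$, and $T$ shatters $Y\cup\{i\}$ for a coordinate $i\in I$ that separates the cells. So $|Y|<d$. In particular, $\sum_\sigma q_\sigma(T)\le1$.

Put $p_\sigma=|T_\sigma|/\Phi_d(N)$ and $q_\sigma=q_\sigma(T)$. Applying (F1) to $T_\sigma$ gives $p_\sigma\le q_\sigma+O(1/N)$. At most $\Phi_d(k)$ cells are non-empty. Hence
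\[
\sum_\sigma|p_\sigma-q_\sigma|=\sum_\sigma(q_\sigma-p_\sigma)+2\sum_\sigma\max\{p_\sigma-q_\sigma,0\}\le\varepsilon+O(k^d/N).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:move}}
We choose constants $C\ge8$, $K_1$ and $K$ in this order, each sufficiently large in terms of $d$ and the earlier ones. Put
\[
\beta=\gamma/C,\qquad k=\lceil\beta^{-3}\rceil,\qquad m=\lceil\beta^{-K_1}\rceil.
\]
Since $\gamma<1/2$, the choice of $K$ makes $\gamma^K$ and $1/n$ smaller than any prescribed power of $\beta$.

\paragraph{Choosing the sample.}
Draw $m$ independent uniform coordinates from $X$. Let $Z$ be the set of all of them, and let $I$ be the set of the first $k$. In each non-empty cell $S_\sigma$ pick a representative $r_\sigma$, in a way that depends only on $I$. The \emph{type} of a coordinate $x$ is the list $(r_\sigma(x))_\sigma$.

There are $s\le\Phi_d(k)$ non-empty cells. Exchanging the roles of vertices and coordinates gives a system of VC-dimension less than $2^{d+1}$ \cite{Assouad}. So there are $\tau\le\Phi_{2^{d+1}}(s)$ types. Thus $s+\tau\le\beta^{-O(1)}$, with an exponent that does not depend on $K_1$.

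With positive probability, all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item The $m$ coordinates are distinct, and $M=S|_Z$ is $d$-maximum.
\item For any two vertices of $S$, their distances measured on $I$ and on $Z$ are within $\beta$ of their distance on $X$.
\item The distributions of types in $Z$ and in $X$ differ by at most $\beta$ in $\ell_1$-norm.
\item $\sum_\sigma|q_\sigma(M)-q_\sigma(S)|\le\beta$.
\end{enumerate}
Indeed, by Lemma~\ref{lem:sample}, (E1) fails with probability at most $m^2/n+2\gamma^K\Phi_d(m)$. The symmetric differences of pairs of vertices have at most $\Phi_d(j)^2$ traces on any $j$ coordinates. By the uniform convergence theorem of \cite{VC}, (E2) therefore fails with probability at most
\[
\sum_{j\in\{k,m\}}4\Phi_d(2j)^2e^{-\beta^2j/8}.
\]
For (E3) and (E4), condition on the first $k$ draws. A $d$-subset of $Z$ is shattered by $M_\sigma$ exactly when it is shattered by $S_\sigma$. So both statements compare the density of fixed families of coordinates, or of $d$-sets, with their density in the sample. For one family, the sample density has bias $O(k/m+1/n)$ and variance $O(1/m)$. The expected total error is $O((s+\tau)(k/m+m^{-1/2}))$, and Markov's inequality applies. Our choice of constants makes each of the four failure probabilities less than $1/5$. Fix a sample for which none of them fails.

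\paragraph{Constructing $L$.}
Give each $z\in Z$ a capacity of $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, with total $n$. Define $\rho:X\to Z$ by filling these capacities in three stages. First put $\rho(z)=z$ for $z\in Z$. Next, assign coordinates to elements of $Z$ of the same type for as long as this is possible. Assign the remaining coordinates arbitrarily. By (E3), $\rho$ changes the type of at most $\beta n+m\le2\beta n$ coordinates.

Use Lemma~\ref{lem:split} to split each coordinate $z$ of $M$ into the block $\rho^{-1}(z)$. The system stays $d$-maximum throughout, so the lemma applies at each step by \eqref{eq:sd}. Let $L$ be the result. The projection of $L$ to any choice of one coordinate from each block is $M$.

It follows that a vertex of $L$ is non-constant on at most $d$ blocks. Otherwise, varying the chosen coordinates would show that $M$ shatters a set of size $d+1$. It also follows that $L$ and $S$ have the same non-empty cells.

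\paragraph{Corresponding cells are close.}
Let $y\in L_\sigma$ and $v\in S_\sigma$. Choose $v'\in S_\sigma$ that agrees with $y$ on $Z$. Consider the sequence
\[
y,\qquad v'\circ\rho,\qquad r_\sigma\circ\rho,\qquad r_\sigma,\qquad v.
\]
The first two vertices differ on at most $d$ blocks, so their distance is at most $2d/m\le\beta$. The vertices $v'$ and $r_\sigma$ agree on $I$, so by (E2) their distance on $Z$ is at most $2\beta$. Hence the second step has length at most $4\beta$. The third step changes only coordinates whose type is changed by $\rho$, so it has length at most $2\beta$. The last step has length at most $\beta$, by (E2).

Thus $y$ and $v$ are within distance $8\beta\le\gamma$. This proves the first assertion of the theorem.

\paragraph{Corresponding cells have similar sizes.}
Suppose that the elements of a $d$-set $Y\subseteq X$ lie in distinct blocks, none of which meets $I$. Then $Y\cup I$ extends to a choice of one coordinate from each block. So $L_\sigma$ shatters $Y$ exactly when $M_\sigma$ shatters $\rho(Y)$.

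A uniformly random $d$-set $Y$ has this form with probability $1-O(k/m)$. Moreover, the law of $\rho(Y)$ is within total variation distance $O(1/m+m/n)$ of the uniform law on the $d$-subsets of $Z$. No $d$-set is shattered by two cells, and therefore
\[
\sum_\sigma|q_\sigma(L)-q_\sigma(M)|=O(k/m+m/n)\le\beta.
\]
Combine this with (E4), and apply Lemma~\ref{lem:cells} to both $S$ and $L$. We obtain
\[
\sum_\sigma\bigl||S_\sigma|-|L_\sigma|\bigr|\le\bigl(2\beta+\gamma^K+O(k^d/n)\bigr)\Phi_d(n)\le6\beta|S|.
\]
For each $\sigma$, match as many vertices of $S_\sigma$ as possible to distinct vertices of $L_\sigma$. At most $6\beta|S|\le\gamma|S|$ vertices of $S$ remain unmatched. Since $|S|\le|L|$, the matching extends to an injection. This proves the second assertion.\qed

\subsection{A contrast with the Sandwich theorem}
In Theorem~\ref{thm:move} the size of $S$ is compared with Sauer's bound. A small relative gap alone does not give an SE system of similar size nearby.

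\begin{example}
Let $t=4^j$, and build $R$ as in Section~\ref{sec:R}, but with $5j$ private coordinates for each $v\in G$. Then $|R|=10t^{5/2}$ and $\gap(R)\le11t^2=o(|R|)$. For large $t$ there are at most $5t$ coordinates.

Let $L$ be an SE system that comes within distance $1/500$ of each of the ten cubes $C_v$. Choose ten vertices of $L$ that witness this. Each differs from the corresponding $v[t]$ in at most $t/100$ core coordinates. So at least $90\%$ of the ways to choose one copy of each of the four coordinates project $L$ onto a superset of $G$. The count in Lemma~\ref{lem:G} gives $|L|\ge0.9t^3$, and hence $|L|/|R|\to\infty$.
\end{example}

\section{Some questions}\label{sec:questions}
By Theorems~\ref{thm:one} and~\ref{thm:repair}, for $n\ge7$ the largest value of $\dist(S)/2^n$ over systems of deficiency one lies between $2^{-2\sqrt n-3}/n^2$ and $2/\sqrt n$.

\begin{question}
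Can a system of deficiency one have $\dist(S)\ge2^n/n^{O(1)}$?
\end{question}

Theorems~\ref{thm:repair} and~\ref{thm:shift} do not determine the deficiency at which stability in the whole cube breaks down.

\begin{question}
Does $\df^+(S)=2^{o(n)}$ imply $\dist(S)=o(2^n)$?
\end{question}

Theorem~\ref{thm:minusone} concerns SE systems of VC-dimension at most $d$, while Theorem~\ref{thm:disjoint} places no bound on their dimension.

\begin{question}
For fixed $d\ge2$, can a system of VC-dimension $d$ and size $\Phi_d(n)-1$ have $\dist(S)=\Omega(n^d)$?
\end{question}

\end{document}
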